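# How Many Strata Remove All Confounding? Finite Deconfounding Scores for Causal Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

With continuous covariates, stratification is regarded as an approximate adjustment: five strata remove about 90% of the bias, and the rest vanishes only as the number of strata grows. A deconfounding score, however, only needs zero bias on average over its level sets. We ask how few values such a score can take. For a finite-dimensional space of outcome models, under a continuity condition, finitely many strata remove *all* of the bias if and only if no nonconstant model in the space ranks units as the propensity score does. For one model, in the bounded case, we give a distribution-free bound on the number of strata that is optimal up to an additive 2. Under generalized linear models with Gaussian features, we find the exact asymptotics of the minimal number as the correlation $\rho$ between the prognostic and propensity indices tends to 1. In the normal shift model, five strata suffice whenever $\rho\le 7/9$, however weak the overlap. Finally, an instrument allows finitely many strata to balance the entire distribution of continuous confounders. For an additive uniform instrument we determine the minimal number exactly.

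## 1 INTRODUCTION

Stratification is among the oldest ways to adjust for confounders. Units are sorted into a few groups, and treated and control outcomes are compared within each group. Cochran (1968) found that five strata remove about 90% of the bias due to a continuous covariate, and Rosenbaum and Rubin (1984) carried this figure over to the propensity score. The remaining bias does not shrink with the sample size.

*Deconfounding scores* (D'Amour and Franks, 2021; Clivio et al., 2026) give a reason to revisit this conclusion. They are the representations whose adjustment formula returns the true effect, and they need not determine either the propensity score or the outcome model. Clivio et al. construct a family of continuous deconfounding scores and compare their overlap. Nothing in the definition requires a continuum of values.

In this paper, we ask *how few values a deconfounding score can take*. A score with $K$ values is a set of $K$ strata with no residual bias. Our contributions are:

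- We characterize when a finite deconfounding score exists. In particular, **strata can balance all covariate means exactly if and only if the propensity score is not a monotone single-index model**.
- We bound the number of strata by a measure of disagreement between the outcome and propensity rankings, and show that the bound is sharp up to two strata.
- In the Gaussian design of Clivio et al., the minimal number over all measurable partitions is asymptotic to $c/\sqrt{1-\rho^2}$, with $c$ explicit in the link functions. In the normal shift model, **five strata remove 100% of the bias when $\rho\le7/9$**.
- Given an instrument, we construct finitely many strata within which treatment is exactly independent of the confounders. We also prove a lower bound, which matches for additive uniform instruments.

### 1.1 Related Work

**Bias of Stratification.** Propensity score stratification with a fixed number of strata is generally inconsistent (Lunceford and Davidian, 2004). Wang and Zhou (2016) restore consistency by letting the number diverge. Kalavasis et al. (2024) coarsen the covariate space to stabilize inverse propensity weights, and bound the bias through the diameters of the cells. Liu (2026) decomposes the bias caused by discretizing a covariate. These works describe the bias or make it small. To our knowledge, none determines when, or with how many strata, it can be zero.

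**Information Design and Quantization.** Minimizing an expected conditional covariance over signals is the problem of Rayo and Segal (2010) and Kramkov and Xu (2019). From the former we take the idea of pooling oppositely ranked points. Our inequality (5) is a finite-point version of the latter's bound by monotone curves. The cube-root rule in Theorem 4.5 goes back to Panter and Dite (1951). Our problem differs from ordinary quantization because the distortion takes both signs, and we seek the number of cells at which it reaches zero.

**Calibration Within Groups.** The conditional independence in Theorem 4.8 is called sufficiency in fair classification. Baumann et al. (2022) and Benger and Ligett (2026) characterize sufficient binary classifiers for finitely many groups. Our construction applies their two-level feasibility condition between adjacent points of a grid, and the mixing step in Lemma 3.1 resembles Benger and Ligett's star-convexity argument. Our lower bound covers the larger class of scores that are only unbiased.

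## 2 PRELIMINARIES

Let $(X,T,Y)\sim P$ consist of covariates in $\mathbb R^d$, a binary treatment and an outcome, with $\pi_1=P(T=1)\in(0,1)$. Write $P^t=P(\cdot\mid T=t)$, and let $\mathbb E_t$ and $\mathrm{Cov}_t$ refer to $P^t$. For a variable $Z$, put $e(Z)=P(T=1\mid Z)$ and $m_0(Z)=\mathbb E_0[Y\mid Z]$. The target is the effect on the treated, $\tau=\mathbb E_1[Y(1)-Y(0)]$.

**Assumption 2.1** (Identification). $(Y(0),Y(1))\perp T\mid X$, and $e(X)<1$ almost surely.

**Assumption 2.2** (Regularity). The law of $X$ has no atoms. The potential outcomes and all outcome models $f(X)$ considered below are $P$-integrable.

The density ratio
$$r=\frac{dP^1_X}{dP^0_X}=\frac{1-\pi_1}{\pi_1}\,\frac{e(X)}{1-e(X)}$$
is strictly increasing in $e(X)$, and $P_X$ and $P^0_X$ have the same null sets. We often write $f$ and $r$ for $f(X)$ and $r(X)$.

Adjusting for $Z$ gives $\tau_Z=\mathbb E_1[Y]-\mathbb E_1[m_0(Z)]$, and $\tau_X=\tau$. Following Clivio et al. (2026), $\phi(X)$ is a *deconfounding score* if $\tau_{\phi(X)}=\tau$, and the *overlap divergence* of a function $Z$ of $X$ is $\mathcal O(Z)=\mathbb E_0[\mathbb E_0[r\mid Z]^2]$. We allow $\mathcal O(X)=\infty$.

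## 3 FINITE DECONFOUNDING SCORES AND OVERCORRECTION

### 3.1 Finite Deconfounding Scores

A *stratification* is a measurable map $\phi$ with finitely many values. Its level sets $A_k$ of positive probability are the strata. Its bias for an outcome model $f$ is
$$B_f(\phi)=\mathbb E_1[f]-\sum_kP^1(A_k)\,\mathbb E_0[f\mid A_k]=\sum_kP^0(A_k)\,\mathrm{Cov}_0(f,r\mid A_k).\tag{1}$$
Thus $\tau_{\phi(X)}-\tau=B_{m_0}(\phi)$, as in Lemma 3.1 of Clivio et al. For a class $\mathcal F$ of outcome models, define
$$K^*(\mathcal F)=\min\{K:\text{some }\phi\text{ with at most }K\text{ values has }B_f(\phi)=0\text{ for all }f\in\mathcal F\},$$
with $\min\emptyset=\infty$. We write $K^*(f)$ for a single model.

For example, let $X$ be uniform on $[-1,1]\times[-\frac12,\frac12]$ among controls, with $m_0=X_1+X_2$ and $r=1+(X_1-X_2)/2$. The unadjusted bias is $1/8$. Given the sign of $X_1$, both coordinates have variance $1/12$, so the covariances in (1) vanish. Hence $K^*(m_0)=2$.

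### 3.2 Overcorrection

A *randomized stratification* is a measurable map $q=(q_1,\dots,q_K)$ into the probability simplex. It assigns label $k$ with probability $q_k(X)$, and its bias is
$$B_f(q)=\sum_k\Gamma_f(q_k),\qquad \Gamma_f(u)=\mathbb E_0[ufr]-\frac{\mathbb E_0[uf]\,\mathbb E_0[ur]}{\mathbb E_0[u]},$$
where $\Gamma_f(u)=0$ if $\mathbb E_0[u]=0$. Let $b_f=\mathbb E_1[f]-\mathbb E_0[f]$ be the unadjusted bias. The next lemma replaces the equation $B_f=0$ by an inequality. All proofs are in Appendix A.

**Lemma 3.1.**

1. If $\mathcal F$ spans a finite-dimensional space, every randomized stratification can be replaced by a stratification with no more labels and the same bias for all $f\in\mathcal F$.
2. If $b_f>0$, then $K^*(f)\le K$ if and only if some randomized stratification with $K$ labels has $B_f\le0$.

So it is enough to *overcorrect*. The case $b_f<0$ follows by changing the sign of $f$, and $b_f=0$ means $K^*(f)=1$.

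### 3.3 Relation to the Overlap Divergence

Every stratum contains controls with positive probability, so every stratification has bounded weights and finite overlap divergence. In the other direction, a small number of strata requires covariates with excess overlap divergence. For a function $C$ of $X$, let $\mathcal F_C$ be the class of all bounded measurable functions of $C$.

**Lemma 3.2.** Let $\mathcal O(X)<\infty$, and suppose that $(r+\mathbb E_0[r\mid C])/2$ has a density bounded by $M$ under $P^0$. Then
$$K^*(\mathcal F_C)\ \ge\ \frac1{M\sqrt{3\,(\mathcal O(X)-\mathcal O(C))}}.$$

The gap $\mathcal O(X)-\mathcal O(C)$ measures the information about treatment that lies outside $C$. Clivio et al. show that discarding this information improves overlap. Lemma 3.2 shows that a deconfounding score with few values cannot do without it.

## 4 MINIMIZING THE NUMBER OF STRATA

### 4.1 Nonparametric Case: Alignment Is the Only Obstruction

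Call $f$ *aligned* if $(f(X)-f(X'))(e(X)-e(X'))\ge0$ almost surely, where $X'$ is an independent copy of $X$.

**Theorem 4.1.** Let $\mathcal F$ be a finite-dimensional linear space.

1. If every aligned member of $\mathcal F$ is almost surely constant, then $K^*(\mathcal F)<\infty$.
2. If $e(X)$ has no atoms and some aligned member of $\mathcal F$ is not almost surely confined to a finite set, then $K^*(\mathcal F)=\infty$.

When $e(X)$ and all nonconstant members of $\mathcal F$ have continuous distributions, exactly one of these cases holds. For a single model, Item 1 applies unless $m_0$ or $-m_0$ is aligned. It then gives a deconfounding score with bounded weights, even if the prognostic score has infinite overlap divergence.

Taking $\mathcal F$ to be the linear functions gives a statement that involves no outcomes.

**Corollary 4.2.** Let $X$ have a Lebesgue density and a finite mean, and let $e(X)$ have no atoms. Some stratification satisfies
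$$\sum_kP^1(A_k)\,\mathbb E_0[X\mid A_k]=\mathbb E_1[X]$$
if and only if there are no vector $\beta$ and nondecreasing $h$ with $e(X)=h(\beta'X)$ almost surely.

The number of strata is controlled by how strongly the two rankings can disagree. Write $x_-=\max(-x,0)$.

**Theorem 4.3.** Let $f$ and $r$ take values in intervals of lengths $R_f$ and $R_r$, and let $b_f>0$. Let $(X',X'')$ be any pair whose marginals are both $P^0_X$, and suppose that
$$\Delta=\frac{\mathbb E\big[\{(f(X')-f(X''))(r(X')-r(X''))\}_-\big]}{R_fR_r}>0.$$
Then
$$K^*(f)\le1+\big\lceil(3\Delta)^{-1/2}\big\rceil.$$
For every $\Delta\in(0,1/9]$ there is an example in which this bound exceeds $K^*(f)$ by at most 2.

### 4.2 Gaussian Design: Sharp Counts

**Assumption 4.4.** For unit vectors $\alpha,\beta$ with $\rho=\alpha'\beta\in(0,1)$,
$$m_0(x)=m(\alpha'x),\qquad r(x)=\ell(\beta'x),\qquad P^0_X(dx)=\kappa(\beta'x)\,\mathcal N(0,I_d)(dx).$$
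The function $\kappa$ is positive, bounded and continuous. The links are continuously differentiable, with $0<m'(z),\ell'(z)\le Me^{\lambda z^2}$ for some $M$ and some $0\le\lambda<1/4$.

This includes both Gaussian settings of Clivio et al., for links with the stated monotonicity and growth. Gaussian controls correspond to $\kappa=1$. A Gaussian population with $e(x)=h(\beta'x)$ corresponds to $\kappa\propto1-h$ and $\ell\propto h/(1-h)$, and logistic $h$ is allowed. Their family $\mathcal D_{\alpha,\beta}$ of linear deconfounding scores consists of the unit vectors $\gamma$ with $(\alpha'\gamma)(\beta'\gamma)=\rho$.

#### 4.2.1 General Links

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 4.5.** Under Assumption 4.4:

1. $K^*(m_0)<\infty$. However, for $\gamma\in\mathcal D_{\alpha,\beta}$, every stratification that depends only on $\gamma'X$ has strictly positive bias.
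2. Fix $\kappa,m,\ell$ and let $\omega=m'\ell'\kappa\varphi$. Then
$$\lim_{\rho\uparrow1}\ \sqrt{1-\rho^2}\;K^*(m_0)=\left(\frac{\left(\int\omega^{1/3}\right)^3}{3\int\omega}\right)^{1/2}.$$
The limit is unchanged if the strata must be intervals of a single linear score.

By Item 1, binning the propensity score, the prognostic score or any other score in $\mathcal D_{\alpha,\beta}$ always leaves bias. The remedy is to bin a score that overcorrects, such as $(\alpha+\beta)'X$, so that the error from binning cancels the overcorrection. Item 2 shows that no measurable partition does asymptotically better.

#### 4.2.2 The Normal Shift Model

The multivariate version of Cochran's normal model is
$$P^0_X=\mathcal N(0,I_d),\qquad P^1_X=\mathcal N(\theta\beta,I_d),\qquad m_0(x)=\alpha'x,\qquad\theta>0.\tag{2}$$
Here $\omega\propto\varphi(\cdot-\theta)$, so the limit in Theorem 4.5 is $(2\sqrt3\,\pi)^{1/2}\approx3.30$ for every $\theta$.

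Let $D_K$ be the least mean squared error of a $K$-level quantizer of $\mathcal N(0,1)$, and put $\rho_K=(1-D_K)/(1+D_K)$.

**Theorem 4.6.** In model (2), with $\rho=\alpha'\beta\in(0,1)$:

1. If $\rho\le7/9$, then $K^*(m_0)\le5$ for every $\theta$.
2. If $\rho_{K-1}<\rho<\rho_K$, then $K^*(m_0)=K$ for all sufficiently small $\theta$.
3. For every $\rho$, $K^*(m_0)=2$ for all sufficiently large $\theta$.

Cochran's one-covariate calculation is the aligned case $\rho=1$. Among positive correlations, it is the only one for which finitely many strata cannot suffice.

### 4.3 Unrestricted Outcome Models: Instruments Give Exact Balance

Suppose we know only that outcomes depend on $X$ through confounders $C$, which may be continuous and of any dimension. The rest of $X$ acts as an instrument. Let $Q_C$ be the quantile function of $e(X)$ given $C$ under $P$, and set
$$\delta(C,p)=\frac1p\int_{1-p}^1Q_C-\frac1{1-p}\int_0^{1-p}Q_C.$$
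This is the difference in treatment rates, at a fixed value of $C$, between the top fraction $p$ of units and the others.

**Assumption 4.7.** The support of $e(C)$ is an interval $[e_-,e_+]$ with $e_-<e_+$. Almost surely, the law of $e(X)$ given $C$ has no atoms, and $0<\delta_-\le\delta(C,p)\le\delta_+$ for all $p\in(0,1)$, where $\delta_\pm$ are constants.

The lower bound is mild. It holds whenever $\mathbb E[\,|e(X)-e(C)|\mid C]\ge2\delta_-$ (Appendix B.1).

**Theorem 4.8.** Under Assumption 4.7,
$$1+\left\lceil\frac{e_+-e_-}{\delta_+}\right\rceil\ \le\ K^*(\mathcal F_C)\ \le\ 1+\left\lceil\frac{e_+-e_-}{\delta_-}\right\rceil,$$
and the upper bound is achieved by a stratification with $T\perp C\mid\phi(X)$. In particular, if $e(X)=e(C)+\delta W$ with $W$ uniform on $[-1,1]$ and independent of $C$, then
$$K^*(\mathcal F_C)=1+\lceil(e_+-e_-)/\delta\rceil.$$

If $(Y(0),Y(1))\perp X\mid C$, then treatment is independent of the potential outcomes within each of these strata. *The study has exactly the law of a stratified randomized experiment with finitely many strata.*

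No function of $C$ alone can achieve this, because a balancing score built from $C$ must determine $e(C)$ (Rosenbaum and Rubin, 1983). Our score avoids that restriction by using the instrument.

## 5 NUMERICAL ILLUSTRATIONS

The numbers below follow from the theorems and the values of $D_K$ in Max (1960). No simulations are involved.

**Normal Shift.** As $\theta\to0$, the best $K$ strata on the propensity score remove a fraction $1-D_K$ of the bias. Theorem 4.6 turns each such percentage into a range of correlations on which all of the bias can be removed.

| Number of strata $K$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Bias removed by propensity strata | 64% | 81% | 88% | 92% | 94% |
| Threshold $\rho_K$ for removing 100% | 0.467 | 0.680 | 0.790 | 0.852 | 0.890 |

At $\rho=0.75$, the correlation used in the simulations of Clivio et al., model (2) needs four strata for small $\theta$, two for large $\theta$, and never more than five.

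**Uniform Instrument.** Let $e(C)$ have support $[0.3,0.7]$ and let $\delta=0.1$. Then exactly five strata are needed. An optimal score rounds $(e(X)+e(C))/2$ to one decimal place. The instrument plays the role of a uniform dither (Schuchman, 1964).

## 6 CONCLUSION

The residual bias of stratification comes from the choice of strata. Unless an outcome model is aligned with the propensity score, finitely many strata remove it entirely. We have determined how many are needed in three settings: in the bounded worst case up to two strata, asymptotically in the Gaussian design, and exactly for additive uniform instruments.

Three limitations remain. First, these are population results. The strata depend on the treatment model and, for single-model results, on the outcome model; Appendix B.2 bounds the effect of errors in both. Second, few strata need not mean low variance: the two strata in Item 3 of Theorem 4.6 can carry very large weights. Third, the bounds of Theorem 4.8 need not coincide for other instruments.

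## References

Baumann, J., Hannák, A., and Heitz, C. (2022). Enforcing group fairness in algorithmic decision making: Utility maximization under sufficiency. *FAccT*.

Benger, E. and Ligett, K. (2026). Fair decisions from calibrated scores: Achieving optimal classification while satisfying sufficiency. arXiv:2602.07285.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C., and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. *AISTATS*. arXiv:2604.00811.

Cochran, W. G. (1968). The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics*, 24, 295–313.

D'Amour, A. and Franks, A. (2021). Deconfounding scores: Feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 59–74.

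Kalavasis, A., Mehrotra, A., and Zampetakis, M. (2024). Smaller confidence intervals from IPW estimators via data-dependent coarsening. arXiv:2410.01658.

Kramkov, D. and Xu, Y. (2019). An optimal transport problem with backward martingale constraints motivated by insider trading. arXiv:1906.03309.

Liu, C. (2026). Lost in the bins: Treatment effects with discretized covariates. arXiv:2611.14789.

Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: A comparative study. *Statistics in Medicine*, 23, 2937–2960.

Max, J. (1960). Quantizing for minimum distortion. *IRE Transactions on Information Theory*, 6, 7–12.

Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proceedings of the IRE*, 39, 44–48.

Rayo, L. and Segal, I. (2010). Optimal information disclosure. *Journal of Political Economy*, 118, 949–987.

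Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika*, 70, 41–55.

Rosenbaum, P. R. and Rubin, D. B. (1984). Reducing bias in observational studies using subclassification on the propensity score. *Journal of the American Statistical Association*, 79, 516–524.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 24, 130–132.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12, 162–165.

Wang, L. and Zhou, X.-H. (2016). Robust estimation of propensity score weights via subclassification. arXiv:1602.06366v1.

## A PROOFS

### A.1 Proof of Lemma 3.1

**Item 1.** We use the theorem of Dvoretzky et al. (1951): given finitely many finite atomless signed measures $\mu_i$ and a measurable map $q$ into the simplex, there is a measurable partition $(A_k)$ with $\mu_i(A_k)=\int q_k\,d\mu_i$ for all $i,k$. Apply it to the measures with $P^0_X$-densities $1$, $r$ and the members of a basis of $\mathrm{span}\,\mathcal F$. The bias depends on $q$ only through these integrals.

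**Item 2.** Necessity is immediate. Suppose $B_f(q)\le0$, and discard labels with $p_k=\mathbb E_0[q_k]=0$. Expanding the definition gives
$$b_f-B_f(q)=\sum_k\frac{\mathrm{Cov}_0(f,q_k)\,\mathrm{Cov}_0(r,q_k)}{p_k}.$$
For $t\in[0,1]$, the map $q^t_k=tq_k+(1-t)p_k$ has the same $p_k$, and each covariance is multiplied by $t$. Hence $B_f(q^t)=b_f-t^2(b_f-B_f(q))$, which vanishes for some $t\in(0,1]$. Apply Item 1. ∎

### A.2 Proof of Lemma 3.2

**Preliminary.** If $S$ has a density bounded by $M$ and $w$ takes at most $K$ values, then $\Pr(|S-w|\le t)\le2KMt$. Therefore
$$\mathbb E(S-w)^2\ge\int_0^{1/(2KM)}2t(1-2KMt)\,dt=\frac1{12M^2K^2}.\tag{3}$$

**Main Argument.** Let $\phi$ have $K$ values and zero bias on $\mathcal F_C$. Put $w=\mathbb E_0[r\mid\phi]$ and $\bar r=\mathbb E_0[r\mid C]$. Since $B_f(\phi)=\mathbb E_0[f(r-w)]$, we have $\mathbb E_0[r-w\mid C]=0$. So $r-w$ is orthogonal to both $\bar r$ and $w$, and
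$$\mathbb E_0\Big(\frac{r+\bar r}2-w\Big)^2=\mathbb E_0[(r-w)(\bar r-w)]+\frac{\mathbb E_0(r-\bar r)^2}4=\frac{\mathcal O(X)-\mathcal O(C)}4.$$
Compare with (3). ∎

### A.3 Proof of Theorem 4.1 and Corollary 4.2

**A Model That Is Not Aligned Admits Negative Bias.** If $f$ is not aligned, there are rationals $s,t$ such that $F=\{f<s,\ r>t\}$ and $G=\{f>s,\ r<t\}$ both have positive probability. Choose $c_1,c_2\in(0,1]$ so that $u=c_11_F+c_21_G$ satisfies $\mathbb E_0[u(f-s)]=0$. Then
$$\Gamma_f(u)=\mathbb E_0[u(f-s)(r-t)]<0.$$
By dominated convergence, $q_0=u+(1-u)1\{|f|>L\}$ has $\Gamma_f(q_0)<0$ for some large $L$.

Partition $[-L,L]$ into finitely many intervals $I_j$ of length at most $\eta$, and set $q_j=(1-u)1\{f\in I_j\}$. Together with $q_0$, these form a randomized stratification $q$. If $\bar f_j$ is the $q_j$-weighted control mean of $f$, then
$$\Gamma_f(q_j)=\mathbb E_0[q_jr(f-\bar f_j)]\le\eta\,\mathbb E_0[q_jr].$$
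Thus $B_f(q)\le\Gamma_f(q_0)+\eta$, which is negative for small $\eta$.

**Item 1.** Constants have zero bias. Let $f_1,\dots,f_n$ be a basis of $\mathcal F$ modulo constants, and let $\mathcal B\subset\mathbb R^n$ be the set of vectors $(B_{f_i}(q))_i$ over all randomized stratifications. This set is convex, because the concatenation $(tq,(1-t)\tilde q)$ has bias $tB_f(q)+(1-t)B_f(\tilde q)$.

If $0\notin\mathcal B$, separation in finite dimensions gives $a\ne0$ with $a'z\ge0$ for all $z\in\mathcal B$. Then $f=\sum a_if_i$ is nonconstant and never has negative bias. By the previous step it is aligned, a contradiction. So $0\in\mathcal B$, and Lemma 3.1 applies.

**Item 2.** For independent draws $X,X'$ from $P^0(\cdot\mid A_k)$,
$$\mathrm{Cov}_0(f,r\mid A_k)=\tfrac12\mathbb E[(f(X)-f(X'))(r(X)-r(X'))].$$
If $f$ is aligned, the integrand is nonnegative. Since $r(X)\ne r(X')$ almost surely, zero bias forces $f$ to be almost surely constant on every stratum. Then $f$ is confined to a finite set.

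**The Corollary.** For $\beta\ne0$, the variable $\beta'X$ has no atoms. If it is aligned, the support of $(\beta'X,e(X))$ is a monotone subset of the plane. At most countably many vertical sections of such a set contain two points, so $e(X)$ is almost surely a nondecreasing function of $\beta'X$. The converse is immediate. Apply the theorem to the space of linear functions. ∎

### A.4 Proof of Theorem 4.3

**Upper Bound.** Rescale $f$ and $r$ by increasing affine maps to $\tilde f,\tilde r\in[0,1]$. Draw $(X',X'')$, and let $X$ be one of the two, chosen by an independent fair coin. Then $X\sim P^0_X$.

Set $\Sigma=(X',X'')$ if the product in the definition of $\Delta$ is negative, and $\Sigma=(X,X)$ otherwise. Given $\Sigma$, the variable $X$ is uniform on its two entries. Hence $\mathbb E\,\mathrm{Cov}(\tilde f,\tilde r\mid\Sigma)=-\Delta/4$.

Let $F=\mathbb E[\tilde f\mid\Sigma]$, $G=\mathbb E[\tilde r\mid\Sigma]$ and $S=(F+G)/2\in[0,1]$. For any label $\phi$ determined by $\Sigma$, the law of total covariance gives
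$$\mathbb E\,\mathrm{Cov}(\tilde f,\tilde r\mid\phi)=-\frac\Delta4+\mathbb E\,\mathrm{Cov}(F,G\mid\phi)\le-\frac\Delta4+\mathbb E\,\mathrm{Var}(S\mid\phi).$$
Take $n=\lceil(3\Delta)^{-1/2}\rceil$ and $\phi_u=\lfloor nS+u\rfloor\in\{0,\dots,n\}$ for $u\in[0,1)$. Since $\int_0^1(nS+u-\phi_u-\frac12)^2du=\frac1{12}$, some $u$ satisfies
$$\mathbb E\,\mathrm{Var}(S\mid\phi_u)\le\frac1{12n^2}\le\frac\Delta4.$$
So $q_k(X)=\Pr(\phi_u=k\mid X)$ has $B_f(q)\le0$, and Lemma 3.1 gives $K^*(f)\le n+1$.

**Sharpness.** Put $s=\sqrt\Delta/2\le1/6$. Under $P^0$, let $X_1$ be uniform on $[s,1-s]$, and let $X_2$ be independent and uniform on $\{-s,s\}$. Take $f=X_1+X_2$ and $r=X_1-X_2+\frac12$. Then $R_f=R_r=1$ and $b_f=(1-2s)^2/12-s^2>0$. Pairing $(X_1,X_2)$ with $(X_1,-X_2)$ gives the value $4s^2=\Delta$.

By (3), every stratification with $K$ values satisfies
$$B_f(\phi)=\mathbb E_0\mathrm{Var}_0(X_1\mid\phi)-\mathbb E_0\mathrm{Var}_0(X_2\mid\phi)\ge\frac{(1-2s)^2}{12K^2}-s^2.$$
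Hence $K^*(f)\ge(3\Delta)^{-1/2}-3^{-1/2}$, and so $K^*(f)\ge n-1$. ∎

### A.5 Proof of Theorem 4.5

Write $U=\alpha'X$, $V=\beta'X$, $B=B_{m_0}$ and $K^*=K^*(m_0)$. The growth condition makes $m(U)$ and $\ell(V)$ square-integrable under $P^0$.

#### A.5.1 Proof of Item 1

The pair $(U,V)$ has a positive density on $\mathbb R^2$. So neither $m_0$ nor $-m_0$ is aligned, and $K^*<\infty$ by Theorem 4.1.

Let $\gamma\in\mathcal D_{\alpha,\beta}$ and $G=\gamma'X$. After a change of sign, $\alpha'\gamma>0$ and $a=\beta'\gamma>0$. Under the standard Gaussian law, $U$ and $V$ are independent given $G$. Tilting by $\kappa(V)$ preserves this independence and the law of $U$ given $G$. In particular, $\mathbb E_0[m(U)\mid G]$ is strictly increasing in $G$.

The same holds for $\mathbb E_0[\ell(V)\mid G]$. Indeed, either $V=G$, or the conditional density of $V$ is proportional to $\kappa(v)\exp\{-(v-aG)^2/(2-2a^2)\}$, which has a strictly increasing likelihood ratio in $G$.

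If $\phi$ depends only on $G$, each covariance in (1) equals the covariance of these two increasing functions on the stratum. It is therefore positive. Taking $\phi$ constant also shows that $b_{m_0}>0$.

#### A.5.2 Notation and a Tail Bound

Put
$$\epsilon=\sqrt{1-\rho^2},\qquad S=\frac{U+V}2,\qquad Z=\frac{U-V}{2\epsilon},\qquad g=m'\ell',\qquad I=\int\omega^{1/3},\qquad J=\int\omega.$$
Both integrals are finite because $\lambda<1/4$. We have $U=S+\epsilon Z$ and $V=S-\epsilon Z$.

Under the standard Gaussian law, $S$ and $Z$ are independent with variances $(1+\rho)/2$ and $1/(2+2\rho)$. Their density $p_\epsilon$ under $P^0$ carries the extra factor $\kappa(s-\epsilon z)$. Hence $p_\epsilon(s,z)$ is at most a constant times $e^{-s^2/2-z^2}$. As $\epsilon\to0$, it converges locally uniformly to $p(s,z)=\kappa(s)\varphi(s)\psi(z)$, where $\psi$ is the $\mathcal N(0,1/4)$ density.

Fix $\lambda'\in(\lambda,1/4)$ and let $H(s,z)=Me^{\lambda'(s^2+z^2)}$. For small $\epsilon$, both $m'(t)$ and $\ell'(t)$ are at most $H(s,z)$ whenever $|t|\le|s|+\epsilon|z|$. The bound on $p_\epsilon$ gives
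$$\lim_{L\to\infty}\limsup_{\epsilon\to0}\ \mathbb E_0\big[(1+S^4+Z^2)H(S,Z)^2\,;\ \max(|S|,|Z|)>L\big]=0.\tag{4}$$

#### A.5.3 Lower Bound

Let $\phi$ have $K$ values. For each stratum, define $t_k$ by $m(t_k)=\mathbb E_0[m(U)\mid A_k]$. Set
$$c(t)=(m(U)-m(t))(\ell(V)-\ell(t)).$$
The first factor of $c(t_k)$ is centered on $A_k$, so $\mathrm{Cov}_0(m(U),\ell(V)\mid A_k)=\mathbb E_0[c(t_k)\mid A_k]$. For every finite set $\mathcal T$ containing the $t_k$, it follows that
$$B(\phi)\ge\mathbb E_0\Big[\min_{t\in\mathcal T}c(t)\Big].\tag{5}$$
By the mean value theorem,
$$c(t)=m'(\xi)\ell'(\xi')\{(S-t)^2-\epsilon^2Z^2\},$$
with $\xi$ between $t$ and $U$, and $\xi'$ between $t$ and $V$. This is negative only when $t$ lies between $U$ and $V$. Hence $c(t)\ge-\epsilon^2Z^2H(S,Z)^2$ for all $t$.

Fix $L>0$ and $\eta\in(0,1)$. Choose $\sigma=L/n$, with $n$ an integer, so small that:

- $m'(\xi)\ell'(\xi')/g(s)\in[1-\eta,1+\eta]$ whenever $|s|\le L$ and $|\xi-s|,|\xi'-s|\le2\sigma$;
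- $\omega(s')\ge(1-\eta)\omega(s)$ whenever $s,s'\in[-L,L]$ and $|s-s'|\le\sigma$.

Let $\mathcal T$ consist of the $t_k$ and the multiples of $\sigma$ in $[-L-2\sigma,L+2\sigma]$. Take $\epsilon\le\sigma/L$, and consider the box $\{|S|,|Z|\le L\}$.

On this box, $U$ and $V$ lie within $\sigma$ of $S$. The function $c$ decreases to the left of both points and increases to their right. Moreover, $\mathcal T$ meets both $[S-2\sigma,S-\sigma]$ and $[S+\sigma,S+2\sigma]$. So the minimum in (5) is attained within $2\sigma$ of $S$, and
$$\min_{t\in\mathcal T}c(t)\ge g(S)\{(1-\eta)\,\mathrm{dist}(S,\mathcal T)^2-(1+\eta)\epsilon^2Z^2\}.$$

The set $\mathcal T$ cuts $[-L,L]$ into at most $K+2n$ intervals $I_j$, each of length at most $\sigma$. With $\omega_j=\min_{I_j}\omega$, Hölder's inequality gives
$$\int_{-L}^L\omega(s)\,\mathrm{dist}(s,\mathcal T)^2ds\ge\sum_j\frac{\omega_j|I_j|^3}{12}\ge\frac{\big(\sum_j\omega_j^{1/3}|I_j|\big)^3}{12(K+2n)^2}\ge\frac{(1-\eta)\big(\int_{-L}^L\omega^{1/3}\big)^3}{12(K+2n)^2}.$$
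For small $\epsilon$, we have $p_\epsilon/p\in[1-\eta,1+\eta]$ on the box. Therefore
$$\frac{B(\phi)}{\epsilon^2}\ge\frac{(1-\eta)^3\big(\int_{-L}^L\psi\big)\big(\int_{-L}^L\omega^{1/3}\big)^3}{12\,\epsilon^2(K+2n)^2}-\frac{(1+\eta)^2J}4-\mathbb E_0\big[Z^2H^2\,;\ \max(|S|,|Z|)>L\big].$$
Take $K=K^*$ and $B(\phi)=0$. Let $\epsilon\to0$, then $\eta\to0$, then $L\to\infty$. By (4), we obtain $\liminf(\epsilon K^*)^2\ge I^3/(3J)$.

#### A.5.4 Upper Bound

Fix $k>0$ and $\eta\in(0,1)$, and define the probability density
$$\nu(s)=(1-\eta)\frac{\omega(s)^{1/3}}I+\frac\eta{\pi(1+s^2)}.$$
Let $K=\lceil k/\epsilon\rceil$, and stratify $S$ at the $j/K$ quantiles of $\nu$. Fix $L$, and call a stratum *inner* if its interval meets $[-L,L]$.

**Inner Strata.** All error terms here are uniform over inner strata. For small $\epsilon$, an inner interval lies in $[-L-1,L+1]$ and has the form $[t,t+\epsilon\Lambda)$, with $\Lambda=1/(k\nu(t))+o(1)$. Its control probability is $\epsilon\Lambda\kappa(t)\varphi(t)(1+o(1))$.

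Put $W=(S-t)/\epsilon$. Given the stratum, $(W,Z)$ has density $\psi(z)/\Lambda+o(1)$ on $[0,\Lambda)\times\mathbb R$, locally uniformly in $z$. This density is at most a constant times $e^{-z^2}$. Also, locally uniformly in $Z$,
$$\frac{m(U)-m(t)}\epsilon=m'(t)(W+Z)+o(1),\qquad\frac{\ell(V)-\ell(t)}\epsilon=\ell'(t)(W-Z)+o(1).$$
Both left sides are bounded in absolute value by $(\Lambda+|Z|)H(L+1,Z)$. By dominated convergence, the covariance on the stratum is
$$\epsilon^2\{g(t)(\Lambda^2/12-1/4)+o(1)\}.$$
Summing over inner strata gives a Riemann sum. Their contribution to $B/\epsilon^2$ tends to $\int_{-L}^L\omega\,\{1/(12k^2\nu^2)-1/4\}$.

**Other Strata.** Let $t$ be the endpoint of the interval nearer to zero. Between $t$ and $S$ we have $\nu\ge\eta/(\pi(1+S^2))$, so $|S-t|\le\epsilon\pi(1+S^2)/(\eta k)$. Thus $|m(U)-m(t)|$ and $|\ell(V)-\ell(t)|$ are both at most
$$\epsilon\,H(S,Z)\Big\{\frac{\pi(1+S^2)}{\eta k}+|Z|\Big\}.$$
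By the Cauchy–Schwarz inequality and (4), the contribution of these strata to $B/\epsilon^2$ vanishes as $\epsilon\to0$ and then $L\to\infty$.

**Conclusion.** We have shown that
$$\lim_{\epsilon\to0}\frac B{\epsilon^2}=\frac1{12k^2}\int\frac\omega{\nu^2}-\frac J4\le\frac{I^3}{12k^2(1-\eta)^2}-\frac J4.$$
This is negative if $k^2>I^3/(3J)$ and $\eta$ is small.

Now keep the cut points fixed and replace $S$ by $(1-u)S+uV$, with $u\in[0,1]$. Every stratum keeps positive probability, and the bias is continuous in $u$ by dominated convergence. It is negative at $u=0$, and positive at $u=1$ by Item 1. So it vanishes at some $u$, which gives a deconfounding score made of $K$ intervals of a linear score. Letting $k^2\downarrow I^3/(3J)$ completes the proof. ∎

### A.6 Proof of Theorem 4.6

Here $b_{m_0}=\rho\theta>0$, so $K^*\ge2$ and Lemma 3.1 applies. Put
$$G=\frac{(\alpha+\beta)'X}{\|\alpha+\beta\|},\qquad a=\sqrt{\frac{1+\rho}2},\qquad\mu=a\theta.$$
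Then $G$ is $\mathcal N(0,1)$ among controls and $\mathcal N(\mu,1)$ among the treated, and $\mathbb E_0[U\mid G]=aG$. For strata determined by $G$, formula (1) becomes
$$B=\frac\theta2\{(1+\rho)\mathcal E-(1-\rho)\},\qquad\mathcal E=\frac1\mu\sum_kP^1(A_k)\big(\mathbb E_1[G\mid A_k]-\mathbb E_0[G\mid A_k]\big).\tag{6}$$

**Item 1.** Cut $G$ at $\mu-2$, $\mu-1$, $\mu$ and $\mu+1$. The derivative in $t$ of the mean of $\mathcal N(t,1)$ conditioned on an interval is its conditional variance. Hence
$$\mathcal E\le\sum_kP^1(A_k)\sup_{0\le t\le\mu}\mathrm{Var}_{\mathcal N(t,1)}(G\mid A_k).$$

A standard normal conditioned to exceed $x$ has variance $1-\zeta'(x)$, where $\zeta=\varphi/(1-\Phi)$. Sampford (1953) proved that $0<\zeta'<1$ and $\zeta''>0$. So the variance is at most 1 on the lowest stratum. On the highest stratum it is at most $1-\zeta'(1)=1-\zeta(1)(\zeta(1)-1)<0.2$, since $\zeta(1)=1.5251\ldots$

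On an interval of length one, the variance is at most $1/12$. To see this, let $p$ be a normal density truncated to $[0,1]$, and let $p_c\propto e^{cx}$ be the density on $[0,1]$ with the same mean. Since $\log(p/p_c)$ is concave, $\{p\ge p_c\}$ is an interval $[x_1,x_2]$. Integrating $(x-x_1)(x-x_2)(p-p_c)\le0$ shows that the variance of $p$ is at most that of $p_c$. By the product formula for $\sinh$, the latter is
$$\frac{d^2}{dc^2}\log\int_0^1e^{cx}dx=\sum_{n\ge1}\frac{d^2}{dc^2}\log\Big(1+\frac{c^2}{4\pi^2n^2}\Big)\le\sum_{n\ge1}\frac1{2\pi^2n^2}=\frac1{12}.$$

Consequently,
$$\mathcal E\le\Phi(-2)+\frac{\Phi(1)-\Phi(-2)}{12}+0.2\,\Phi(-1)<0.0228+0.0683+0.0318<\frac18.$$
If $\rho\le7/9$, then $(1-\rho)/(1+\rho)\ge1/8$, so $B<0$ by (6).

**Item 2.** Since $r=e^{\theta V-\theta^2/2}$,
$$\mathbb E_0\Big(\frac{r-1}\theta-V\Big)^2=\frac{e^{\theta^2}-1-\theta^2}{\theta^2}\longrightarrow0\quad\text{as }\theta\to0.$$
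By Cauchy–Schwarz, $B(\phi)/\theta$ converges to $\mathbb E_0\mathrm{Cov}_0(U,V\mid\phi)$, uniformly in $\phi$. With $\tilde G=(\alpha-\beta)'X/\|\alpha-\beta\|$, every $\phi$ with at most $K$ values satisfies
$$2\,\mathbb E_0\mathrm{Cov}_0(U,V\mid\phi)=(1+\rho)\,\mathbb E_0\mathrm{Var}_0(G\mid\phi)-(1-\rho)\,\mathbb E_0\mathrm{Var}_0(\tilde G\mid\phi)\ge(1+\rho)D_K-(1-\rho).$$
Equality holds for the optimal quantizer of $G$, because $G$ and $\tilde G$ are independent. The right side has the sign of $\rho-\rho_K$. For small $\theta$, therefore, some $K$ strata overcorrect, while any $K-1$ strata leave positive bias.

**Item 3.** Cut $G$ at $\mu-\sqrt\mu$, with $\mu\ge1$. The upper stratum has treated probability $\Phi(\sqrt\mu)$ and control mean at least $\mu-\sqrt\mu$. The lower stratum has control mean at least $-1$. So
$$\mathcal E\le1-\Phi(\sqrt\mu)(1-\mu^{-1/2})+\mu^{-1},$$
which tends to zero as $\theta\to\infty$. By (6), $B<0$ for large $\theta$. ∎

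### A.7 Proof of Theorem 4.8

**Upper Bound.** Let $n=\lceil(e_+-e_-)/\delta_-\rceil$, let $\sigma=(e_+-e_-)/n\le\delta_-$, and put $t_j=e_-+j\sigma$ for $0\le j\le n$. Let $R$ be the conditional distribution function of $e(X)$ given $C$, evaluated at $e(X)$. Given $C$, it is uniform on $[0,1]$ and $e(X)=Q_C(R)$.

If $e(C)=t_j$, set $\phi=t_j$. Otherwise write $e(C)=t_j+p\sigma$ with $0<p<1$, and consider
$$\mu(s)=\frac1p\int_s^{s+p}Q_C,\qquad0\le s\le1-p.$$
This function is continuous and nondecreasing, with
$$\mu(0)\le e(C)<t_{j+1},\qquad\mu(1-p)=e(C)+(1-p)\,\delta(C,p)\ge t_{j+1}.$$
Let $s(C)$ be the least solution of $\mu(s)=t_{j+1}$, which is measurable by continuity and monotonicity. Set $\phi=t_{j+1}$ if $s(C)<R\le s(C)+p$, and $\phi=t_j$ otherwise.

Given $C$, the mean of $e(X)$ is $t_{j+1}$ on the first event and $(e(C)-pt_{j+1})/(1-p)=t_j$ on the second. Thus $P(T=1\mid C,\phi)=\phi$, so $T\perp C\mid\phi$. In particular, $B_f(\phi)=0$ on $\mathcal F_C$.

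**Lower Bound.** Let $\phi$ have $K$ values and zero bias on $\mathcal F_C$. Put
$$\hat e=e(\phi(X))<1,\qquad\xi=\frac{e(X)-\hat e}{1-\hat e}.$$
Rewriting (1) under $P$ gives $B_f(\phi)=\mathbb E[f\xi]/\pi_1$. Hence $\mathbb E[\xi\mid C]=0$. Also $\mathbb E[\xi\mid\phi]=0$, by the definition of $\hat e$.

The map $t\mapsto(e(X)-t)/(1-t)$ is decreasing. So $\mathbb E[\xi\mid C]=0$ forces $e(C)$ to lie between the least and greatest values of $\hat e$.

Suppose that $u<v$ are consecutive values of $\hat e$ with $v-u>\delta_+$. Let $A=\{\hat e\ge v\}$ and $p=P(A\mid C)$. Then
$$\xi\le\frac{e(X)-v}{1-v}\ \text{ on }A,\qquad\xi\ge\frac{e(X)-u}{1-u}\ \text{ on }A^c.\tag{7}$$
The variable $g(C)=\mathbb E[\xi1_A\mid C]=-\mathbb E[\xi1_{A^c}\mid C]$ has mean zero, and it vanishes where $p\in\{0,1\}$.

Where $0<p<1$ and $g(C)\ge0$, (7) gives
$$\mathbb E[e(X)\mid C,A]-\mathbb E[e(X)\mid C,A^c]\ge v-u>\delta_+.$$
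But among events of conditional probability $p$, this difference is largest for the top fraction $p$ of $e(X)$, where it equals $\delta(C,p)\le\delta_+$. So $g(C)<0$ almost surely on $\{0<p<1\}$. Since $\mathbb E[g(C)]=0$, it follows that $p\in\{0,1\}$ almost surely.

Now (7) and $\mathbb E[\xi\mid C]=0$ give $e(C)\ge v$ where $p=1$, and $e(C)\le u$ where $p=0$. Thus $(u,v)$ does not meet the support $[e_-,e_+]$.

It follows that $[e_-,e_+]$ is covered by at most $K-1$ closed intervals of length at most $\delta_+$. This is the lower bound.

**Uniform Instrument.** The top fraction $p$ of $W$ has mean $1-p$, and the rest has mean $-p$. So $\delta(C,p)=\delta$ for all $p$, and the two bounds agree. When $\sigma=\delta$, the construction assigns $t_{j+1}$ exactly on $\{W>1-2p\}$. This is the rounding rule of Section 5. ∎

## B FURTHER DISCUSSION OF THE THEORETICAL RESULTS

### B.1 Assumption 4.7

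The function
$$p\mapsto p(1-p)\,\delta(C,p)=\int_{1-p}^1\big(Q_C-e(C)\big)$$
is concave and vanishes at 0 and 1. Its maximum is $\frac12\mathbb E[\,|e(X)-e(C)|\mid C]$. By concavity it is at least $\min(p,1-p)$ times this maximum. Hence $\delta(C,p)\ge\frac12\mathbb E[\,|e(X)-e(C)|\mid C]$ for every $p$.

### B.2 Stability

Exact cancellation is not fragile. Suppose that $\phi$ makes the covariance sum in (1) vanish for working models $\tilde f$ and $\tilde r$, and that all functions involved lie in $L^2(P^0)$. That sum is bilinear in $(f,r)$, so Cauchy–Schwarz gives
$$|B_f(\phi)|\le\|f-\tilde f\|_2\sqrt{\mathcal O(X)-\mathcal O(\phi(X))}+\|r-\tilde r\|_2\,\big\|\tilde f-\mathbb E_0[\tilde f\mid\phi]\big\|_2.$$
Both terms vanish with the modelling errors, and no discretization term remains.
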